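# On the Benefits of Routing on Noise in Bias-Free Mixture-of-Experts Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The router of a Mixture-of-Experts (MoE) model is usually a linear map with no bias. Dikkala et al. (2023) proved that a router with a trainable bias discards Gaussian input directions that are independent of the label. We show that without a bias these directions become a resource, and we measure their value for models with $N$ constant experts.

Consider any nonconstant smooth Lipschitz target of a signal with a positive continuous density and a finite fourth moment. A top-1 router that ignores the noise has risk bounded away from zero. Given $\omega(\log^2N)$ noise directions, the optimal risk is $\Theta(1/\log^2N)$, and our upper and lower bounds differ by a factor of $\pi^2/6$. For $k$ well-separated Gaussians with bounded centers in high dimension, we find the worst-case number of experts needed for routing error $\varepsilon$, up to a factor polylogarithmic in $1/\varepsilon$. For $k$ equally spaced clusters on a ray, this number is $2^{\Theta(k)}$ at constant error. For two collinear clusters far from the origin, we compute the exact error exponent. Finally, we give an example in which the global minimizers of the weight-decayed training loss put asymptotically all router weight on noise.

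## 1 Introduction

An MoE model sends each input $x$ to one of $N$ experts. In the Switch Transformer (Fedus et al., 2022), the expert is the largest coordinate of $Wx$ for a trainable matrix $W$. Dikkala et al. (2023) study what this router learns and give two theoretical explanations of its success. First, under weight decay it ignores *spurious directions*, along which the input is independent Gaussian noise. Second, $O(k\log k)$ experts are enough for it to learn the clusters of a mixture of $k$ well-separated Gaussians.

Each result has an assumption that is easy to overlook. The first is proved for a layer $Wx+b$ with a trainable bias, although the router defined in that paper has none. The formal version of the second assumes randomly chosen centers. We ask how far the results extend:

- Should a router without a bias ignore spurious directions? If not, how much are they worth?
- How many experts are needed when the clusters are separated but their centers are arbitrary?

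The two questions turn out to be linked. A bias-free top-1 router treats $x$ and $2x$ alike, so it cannot measure the size of the signal on its own. It can, however, compare the signal with the noise. The maximum of $M$ standard Gaussians is $\sqrt{2\log M}\,(1\pm O(1/\log M))$, which is almost constant. Thus $M$ experts that look in different spurious directions behave like one expert with a bias. We show that this mechanism is essentially optimal.

### 1.1 Our Theoretical Results

**Noise helps for every smooth target.** Theorem 1 concerns constant experts and a nonconstant smooth Lipschitz target $f(z)$, under mild conditions on the signal $z$. Without spurious directions, the top-1 risk does not tend to zero. With enough of them, the optimal risk is asymptotically between $1/4$ and $\pi^2/24$ times $\mathbb E\langle z,\nabla f(z)\rangle^2/\log^2N$.

**Separation alone does not give $O(k\log k)$ experts.** Theorem 2 keeps the separation $c\sqrt d$ and the norm bound $\alpha\sqrt d$ of Dikkala et al., but allows arbitrary centers. For $\alpha\ge2c$ and large $d$, the worst-case number of experts for error $\varepsilon$ is $k\varepsilon^{-\gamma}$ up to logarithmic factors, where $\gamma=(\alpha-c)^2/(c(2\alpha-c))$. The lower bound holds for all weights, so no training method avoids it.

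**The trade-off between experts and noise has a threshold.** For two collinear clusters far from the origin and $e^{\rho d}$ experts, Theorem 3 gives the exact error exponent of top-1 routing. The exponent stops improving at an explicit value of $\rho$.

**Weight decay does not remove the noise.** Theorem 4 uses the regularized loss of Dikkala et al. with the bias deleted. On a two-cluster example with many experts and small router weight decay, the share of router weight on the signal tends to zero at global minimizers as the clusters move apart.

### 1.2 Prior work

Mousavi-Hosseini et al. (2023) showed that sufficiently strong weight decay drives the first layer of a two-layer network into the relevant subspace. Tsikouras et al. (2025) proved such a result at second-order stationary points of smooth networks with trained biases, for any positive weight decay. They also exhibit a single neuron with a frozen bias whose minimizer keeps weight on noise. That example is the closest precedent for Theorem 4. Theorems 1–3 go beyond an example by giving matching bounds on the value of the noise.

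Guarantees for learning to route, such as that of Chen et al. (2022), typically use orthogonal or random centers. Su et al. (2026) observe that bias-free routers partition directions rather than positions, and study the resulting loss of capacity.

Our constructions use the random polytopes of Nazarov (2003). De et al. (2023) used them to show that $2^{\Theta(\sqrt n)}$ halfspaces are necessary and sufficient to approximate the Euclidean ball of Gaussian measure $1/2$ in $\mathbb R^n$. Their lower bound limits, up to a constant, how fast a single polytope gains measure under dilation. A router may merge many cells into a nonconvex region, so we instead limit how fast each cell loses measure, with the sharp constant. For convex sets, this inequality (Lemma 1) is a close relative of the Gaussian shift inequality (Kuelbs and Li, 1998), and we regard that case as folklore. The proof of Theorem 1(a) is a one-sided form of the integration by parts behind the van Trees inequality. Theorem 3 uses classical random covering of the sphere (Wyner, 1967).

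## 2 Preliminaries

A router is a matrix $W\in\mathbb R^{N\times d}$ with rows $w_j$. It sends $x$ to expert $j$ with probability $p_j(x)$.

1. For a **top-1 router**, $p_j(x)$ indicates that $j$ is the smallest index maximizing $\langle w_j,x\rangle$.
2. For a **sampled softmax router**, $p(x)=\mathrm{softmax}(Wx)$.

Expert $j$ outputs a learned constant $u_j$. All logarithms are natural. We write $\bar\Phi$ for the standard Gaussian tail and $Z_M$ for the maximum of $M$ independent standard Gaussians.

### 2.1 Metrics

- **Risk:** $\mathbb E\sum_jp_j(x)(u_j-y)^2$. For a top-1 router this is the test loss.
- **Routing error:** Label each expert with a cluster. The routing error is the probability that an input reaches an expert labeled with a different cluster, minimized over labelings. For one-hot cluster targets, the best risk lies between this error and twice this error.
- **Signal fraction:** The share of $\|W\|_F^2$ in the non-spurious directions. In the experiment of Dikkala et al., it rises from $0.1$ to $0.9$ under weight decay.

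## 3 Theoretical Results

We state the results here and prove them in the Appendix.

### 3.1 Router Needs Spurious Directions for Every Smooth Target

Let $x=(z,\xi)\in\mathbb R^m\times\mathbb R^D$, where $\xi\sim\mathcal N(0,I_D)$ is independent of $z$. Assume that $z$ has a positive continuous density and $\mathbb E\|z\|^4<\infty$. Any finite mixture of nondegenerate Gaussians qualifies. Let $y=f(z)$, where $f$ is nonconstant and $C^2$ with bounded gradient. Set
$$S=\mathbb E\langle z,\nabla f(z)\rangle^2 .$$
We have $S>0$, because a continuous function that is constant on every ray is constant.

**Theorem 1.** *Fix $f$ and the law of $z$, and let $N\to\infty$.*

*(a) Uniformly in $D$, every top-1 or sampled softmax router with $N$ constant experts has risk at least*
$$(1-o(1))\frac{S}{4\log^2N}.$$

*(b) If $D/\log^2N\to\infty$, some top-1 router with $N$ constant experts has risk at most*
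$$(1+o(1))\frac{\pi^2S}{24\log^2N}.$$

*(c) Every top-1 router that ignores $\xi$ has risk at least $\mathbb E\,\mathrm{Var}(y\mid z/\|z\|)>0$, for every $N$.*

So for large $N$ and $D$, every near-optimal top-1 router uses the spurious directions. With a bias, nearest-center routing on $z$ alone gives a risk that decays as a power of $N$.

### 3.2 Number of Experts for a Mixture of $k$ well-separated Gaussians

Fix $c>0$ and $\alpha\ge2c$. Consider uniform mixtures of $k$ Gaussians $\mathcal N(\mu_i,I_d)$ with
$$\|\mu_i-\mu_j\|\ge c\sqrt d\quad(i\ne j),\qquad\|\mu_i\|\le\alpha\sqrt d .$$
Let $N^*(\varepsilon)$ be the least $N$ such that every such mixture has an $N$-expert top-1 router with routing error at most $\varepsilon$. Put
$$R=\frac{\alpha}{\alpha-c},\qquad\gamma=\frac1{R^2-1}.$$

**Theorem 2.** *There is a constant $C=C(c,\alpha)$ such that for even $k$, $0<\varepsilon\le1/4$ and $d\ge k+C\log^3(k/\varepsilon)$,*
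$$\frac k2\left((2\varepsilon)^{-\gamma}-1\right)\le N^*(\varepsilon)\le Ck\,\varepsilon^{-\gamma}\log^{\gamma+3/2}(1/\varepsilon).$$
*The lower bound also holds for sampled softmax routers.*

The exponent $\gamma$ is about $\alpha/(2c)$ when $\alpha\gg c$. With a bias, $k$ experts already achieve error $ke^{-c^2d/8}$.

**Corollary 1.** *Let $k\ge2$ and $\mu_i=ic\sqrt d\,e_1$ for $i=1,\dots,k$. Routing error at most $1/12$ requires $N\ge2^{k/6}-1$ for both kinds of router. If $d\ge C(c)k^2\log k$, a top-1 router achieves this error with $2^{O(k)}$ experts.*

**Remark 1.** *For hard routing, these lower bounds use only that the cells are convex cones. They therefore also apply to the set of experts selected by a top-$K$ router, with $N$ replaced by $\binom NK$.*

### 3.3 Trading Experts against Spurious Directions

When $\log N$ is comparable to $d$, the supply of noise matters too. Fix $R>1$ and define
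$$I(v)=\frac{v-1-\log v}2,\qquad v_*=\frac{R^2\log R^2}{R^2-1},\qquad\rho_*=\frac12\log v_* .$$
Given $\rho>0$, let $\bar\rho=\min(\rho,\rho_*)$, and let $v$ be the unique solution in $[v_*,R^2]$ of
$$I(v/R^2)=\frac{(1-e^{-2\bar\rho})v}{2}-\bar\rho .\tag{1}$$
Write $E(\rho)$ for the common value of the two sides.

**Theorem 3.** *Consider the uniform mixture of $\mathcal N(\mu,I_d)$ and $\mathcal N(R\mu,I_d)$. Let $d\to\infty$ with $\|\mu\|^2/d\to\infty$ and $(\log N)/d\to\rho$. The least routing error of a top-1 router is*
$$\exp\big(-(E(\rho)+o(1))\,d\big).$$

As $\rho\to0$ we have $E(\rho)\sim(R^2-1)\rho$, the exponent seen in Theorem 2. The function $E$ increases until $\rho_*$. It then stays at $I(v_*)$, the Chernoff information between $\mathcal N(0,1)$ and $\mathcal N(0,R^2)$. In contrast, a top-1 router with rows parallel to $\mu$ has error $1/2-o(1)$.

### 3.4 Global Minimizers Put Their Weight on Spurious Directions

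Finally we consider the soft mixture used in training, with unconstrained experts. Draw $x$ from the uniform mixture of $\mathcal N(re_1,I_d)$ and $\mathcal N(Rre_1,I_d)$, and let $y=\mathbb 1\{x_1>(1+R)r/2\}$. The loss is
$$L(W,u)=\mathbb E\big(y-\langle u,\mathrm{softmax}(Wx)\rangle\big)^2+\lambda_1\|W\|_F^2+\lambda_2\|u\|^2 .$$

**Theorem 4.** *Fix $R>1$ and $\lambda_2>0$. For all sufficiently large $N$ and all $d\ge N$, there is $\lambda_0>0$ with the following property. For each $\lambda_1\in(0,\lambda_0)$, any global minimizers $(W_r,u_r)$ of $L$ satisfy*
$$\frac{\|W_re_1\|^2}{\|W_r\|_F^2}\to0\qquad\text{as }r\to\infty .$$

With a trainable bias, Theorem 1 of Dikkala et al. says that every row of a minimizer is parallel to $e_1$. Deleting the bias reverses this conclusion.

## 4 Conclusion

A bias-free router can build an approximate bias out of spurious directions, and it pays for the precision with experts. We determined this price for smooth targets and for separated Gaussian mixtures. One consequence is that a low signal fraction need not mean that a router has failed to learn.

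### 4.1 Open Questions

We expect $\pi^2/24$ to be the true constant in Theorem 1, but we have not proved it. It would also be interesting to find the rate for linear experts, and to decide whether gradient descent from random initialization finds the routers constructed here.

## Limitations

The experts are constant, the noise is Gaussian, and all losses are population losses. Theorem 1(a) does not cover predictions that average several experts. The hard mixtures in Theorem 2 have collinear centers, so they do not contradict guarantees for random centers. In a deep network, earlier layers may supply a constant coordinate that acts as a bias.

## A Two Lemmas

For both kinds of router, $p_j$ is log-concave and
$$p_j(Rx)\ge p_j(x)^R\qquad(R\ge1).\tag{2}$$
For top-1 routing, $p_j$ is the indicator of a convex cone. For softmax, (2) follows from $\sum_ie^{Rt_i}\le(\sum_ie^{t_i})^R$.

**Lemma 1.** *Let $G$ be a standard Gaussian vector in a linear subspace of $\mathbb R^d$, and let $P_j(\mu)=\mathbb E\,p_j(\mu+G)$. For all $\mu\in\mathbb R^d$ and $R\ge1$,*
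$$P_j(R\mu)\ge P_j(\mu)^{R^2}.$$

*Proof.* Write $p=p_j$ and $P=P_j(\mu)$, and assume $P>0$. Let $Y$ have density $p(\mu+\cdot)/P$ with respect to the law of $G$. Put
$$h=\mathbb EY,\qquad A=-\mathbb E\log p(\mu+Y)\in[0,\infty),\qquad B=\log(1/P)-A .$$
Log-concavity and Jensen's inequality give $p(\mu+h)\ge e^{-A}$. Jensen's inequality also gives
$$e^{\|h\|^2/2}=\mathbb Ee^{\langle h,G\rangle}\ge\mathbb E\frac{Pe^{\langle h,Y\rangle}}{p(\mu+Y)}\ge e^{\|h\|^2-B},$$
so $\|h\|^2/2\le B$.

Let $s=(R-1)h$. By (2) and log-concavity, for every $g$,
$$p(R\mu+g+s)\ge p\Big(\tfrac1R(\mu+g)+\big(1-\tfrac1R\big)(\mu+h)\Big)^R\ge p(\mu+g)\,e^{-(R-1)A}.$$
Shifting the Gaussian by $s$ and applying Jensen's inequality once more,
$$P_j(R\mu)\ge e^{-(R-1)A}P\,\mathbb Ee^{-\langle s,Y\rangle-\|s\|^2/2}\ge Pe^{-(R-1)A-(R^2-1)\|h\|^2/2}.$$
The right side is at least $Pe^{-(R^2-1)(A+B)}=P^{R^2}$. $\square$

**Lemma 2.** *Let $V$ be a subspace, let $c_1,\dots,c_n\in V$ have norm at most $B$, and let $\theta_1,\dots,\theta_M\in V^\perp$. Put $T=\max_l\langle\theta_l,x\rangle$. The top-1 router with the $nM$ rows*
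$$w_{il}=c_i+\tfrac12(B^2-\|c_i\|^2)\,\theta_l$$
*selects a pair $(i,l)$ in which $i$ maximizes $\langle c_i,x\rangle-T\|c_i\|^2/2$. If $T>0$, then $c_i$ is a nearest center to $x/T$.*

*Proof.* The coefficient of $\theta_l$ is nonnegative. Hence $\max_l\langle w_{il},x\rangle=\langle c_i,x\rangle+T(B^2-\|c_i\|^2)/2$, and the term $TB^2/2$ is common to all $i$. $\square$

We will draw the $\theta_l$ independently from $\mathcal N(0,\tau^2I)$ on $V^\perp$. If $\xi$ is the projection of $x$ on $V^\perp$, then
$$T=\tau\|\xi\|Z_M,\qquad Z_M\text{ independent of }x.\tag{3}$$
Any bound on the average loss over the $\theta_l$ is attained by some fixed choice of them. Unneeded experts can be filled in by repeating rows.

## B Proof of Theorem 1

**Part (a).** Let $\varphi$ be the density of $z$. Put
$$\eta=\frac1{N\log^3N},\qquad\ell=2\log(1/\eta)=(2+o(1))\log N,\qquad h_j(z)=\eta+\mathbb E_\xi\,p_j(z,\xi).$$

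**Claim 1.** *For large $N$ and $t\ge1$, we have $h_j(tz)\ge t^{-\ell}h_j(z)$.*

*Proof.* Let $P=h_j(z)-\eta$, and assume $P>0$, since otherwise the claim is trivial. Lemma 1 gives $h_j(tz)\ge P^{t^2}+\eta$. With $w=P^{t^2}$,
$$t\frac{d}{dt}\log\big(t^\ell(P^{t^2}+\eta)\big)=\ell-\frac{2w\log(1/w)}{w+\eta}.$$
This is nonnegative because $w\log(1/w)\le(w+\eta)\log(1/\eta)$ whenever $\eta\le1/e$. $\square$

Let $\psi\ge0$ be $C^1$ with compact support. By Claim 1,
$$\int\psi(z/t)h_j(z)\,dz=t^m\int\psi(z)h_j(tz)\,dz\ge t^{-\ell}\int\psi h_j ,$$
with equality at $t=1$. Taking the right derivative at $t=1$ yields
$$\int\langle z,\nabla\psi\rangle h_j\le\ell\int\psi h_j .\tag{4}$$

Fix a $C^1$ function $\chi$ with compact support $\Omega$ and $0\le\chi\le\varphi$. Below, $C$ depends only on $f$, $\varphi$ and $\chi$. Clip each $u_j$ to $[\min_\Omega f,\max_\Omega f]$, which does not increase the error on $\Omega$. Write $\Delta_j=f-u_j$ and $g=\langle z,\nabla f\rangle$. We apply (4) to
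$$\psi_j=\chi\,(\Delta_j+g/\ell)^2 .$$
We have
$$\langle z,\nabla\psi_j\rangle=\chi\,(2\Delta_jg+2g^2/\ell)+r_j,\qquad\ell\psi_j=\chi\,(\ell\Delta_j^2+2\Delta_jg+g^2/\ell),$$
where
$$r_j=\frac{2\chi}{\ell}(\Delta_j+g/\ell)\langle z,\nabla g\rangle+\langle z,\nabla\chi\rangle(\Delta_j+g/\ell)^2 .$$
Since $\varphi$ is bounded below on $\Omega$, we have $|r_j|\le C(\Delta_j^2+\ell^{-2})\varphi\mathbb 1_\Omega$.

The cross terms $2\Delta_jg$ cancel in (4). Summing over $j$ and using $1\le\sum_jh_j\le2$,
$$\frac1\ell\int\chi g^2\le(\ell+C)\sum_j\int_\Omega\Delta_j^2h_j\varphi+\frac{2C}{\ell^2}.$$
The sum on the right is at most $\mathrm{Risk}+CN\eta$, and $N\eta=o(\ell^{-2})$. Therefore $\ell^2\,\mathrm{Risk}\ge\int\chi g^2-o(1)$, uniformly over routers and $D$. Letting $\chi$ increase to $\varphi$ proves (a).

**Part (b).** Let $B=\log^2N$. Let $c_1,\dots,c_n$ be a $(1/B)$-net of the ball of radius $B$ in $\mathbb R^m$, with $n=O(B^{2m})$. Apply Lemma 2 with $M=\lfloor N/n\rfloor$, so that $\log M\sim\log N$. Expert $(i,l)$ outputs $f(c_i)$. Choose $\tau$ in (3) so that
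$$T=\frac{\|\xi\|}{\mathbb E\|\xi\|}\cdot\frac{Z_M}{\mathbb EZ_M}.$$
The two factors and $z$ are independent.

We use the classical asymptotics $\mathbb EZ_M\sim\sqrt{2\log M}$ and $\mathrm{Var}\,Z_M\sim\pi^2/(12\log M)$ (Cramér, 1946; Pickands, 1968). The first factor has variance $O(1/D)$, so
$$\mathbb E(T-1)^2=(1+o(1))\frac{\pi^2}{24\log^2N}.$$

Fix $\delta\in(0,1/2)$. Both $\|\xi\|$ and $Z_M$ are 1-Lipschitz functions of standard Gaussian vectors. Gaussian concentration therefore gives $\Pr[|T-1|>\delta]=N^{-\Omega(1)}$. The squared error is always $O((B+\|z\|)^2)$, so this event contributes $o(\log^{-2}N)$ to the risk.

Now suppose $|T-1|\le\delta$. The selected center is within $1/B+2\|z\|\mathbb 1\{\|z\|>B/2\}$ of $z/T$. By the fourth moment assumption, this bound has $L^2$ norm $O(1/B)=o(1/\log N)$. Moreover, dominated convergence gives
$$\lim_{t\to1}\frac{\mathbb E\,(f(z/t)-f(z))^2}{(t-1)^2}=S .$$
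By the triangle inequality in $L^2$, the risk is at most $(S+\epsilon_\delta+o(1))\,\mathbb E(T-1)^2$, where $\epsilon_\delta\to0$ as $\delta\to0$. Letting $\delta\to0$ proves (b).

**Part (c).** The selected expert is a function of $z/\|z\|$, which gives the bound. If the bound were zero, $f$ would be constant on almost every ray. Continuity would then force $f\equiv f(0)$. $\square$

## C Proofs of Theorem 2 and Corollary 1

**Lower bound.** Fix a labeling and two clusters with centers $\mu$ and $R\mu$. Let $\epsilon$ and $\epsilon'$ be their conditional error probabilities, and let $J$ be the set of experts labeled with the first cluster. The numbers $\epsilon$ and $P_j(\mu)$, $j\in J$, sum to one. By Lemma 1 and convexity,
$$\epsilon+\epsilon'\ge\epsilon^{R^2}+\sum_{j\in J}P_j(\mu)^{R^2}\ge(|J|+1)^{1-R^2}.\tag{5}$$

Take the centers $(\alpha-c)\sqrt d\,e_i$ and $\alpha\sqrt d\,e_i$ for $i\le k/2$. They are $c$-separated because $\alpha\ge2c$. The sets $J$ for these $k/2$ pairs are disjoint. Averaging (5) and using convexity again, the routing error is at least
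$$\tfrac12(1+2N/k)^{1-R^2}.$$
Rearranging gives the lower bound.

**Upper bound.** Let $\kappa=c/(2\alpha-c)$, so that $R=(1+\kappa)/(1-\kappa)$. Write $\Delta_{ij}=\|\mu_i-\mu_j\|$. We first check that
$$\big|\|\mu_i\|^2-\|\mu_j\|^2\big|\le\Delta_{ij}^2/\kappa .\tag{6}$$
Let $t\le\Delta_{ij}$ be the absolute difference of the two norms. The left side is at most $t(2\alpha\sqrt d-t)$. This is at most $t^2/\kappa$ if $t\ge c\sqrt d$, and at most $c^2d/\kappa$ otherwise. Both cases give (6).

For $0<\eta\le\kappa/4$, define
$$\kappa'=(1-\eta)\kappa,\qquad R_\eta=\frac{1+\kappa'}{1-\kappa'}\cdot\frac{1-\eta}{1+\eta}>1,\qquad\gamma_\eta=\frac1{R_\eta^2-1},$$
$$\Lambda=\log(4/\varepsilon),\qquad a^2=2\gamma_\eta\log(8\Lambda/\varepsilon),\qquad M=\lceil\Lambda/\bar\Phi(a)\rceil .$$
Apply Lemma 2 with centers $\mu_i$ and their span $V$, so that $D=\dim V^\perp\ge d-k$. Label expert $(i,l)$ with cluster $i$. Choose $\tau$ so that $\tau(1-\eta)\sqrt D\,a=1-\kappa'$.

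For $x=\mu_j+G$, the score of cluster $j$ exceeds that of cluster $i$ by
$$\tfrac12\Delta_{ij}^2+\langle\mu_j-\mu_i,G\rangle-\tfrac12(T-1)(\|\mu_j\|^2-\|\mu_i\|^2).$$
By (6), this is positive if $|T-1|\le\kappa'$ and $\langle\mu_j-\mu_i,G\rangle>-\eta\Delta_{ij}^2/2$. By (3), the first condition holds when $a\le Z_M\le R_\eta a$ and $|\|\xi\|-\sqrt D|\le\eta\sqrt D$.

We bound the failure probabilities in turn.

- $\Pr[Z_M<a]\le e^{-M\bar\Phi(a)}\le\varepsilon/4$.
- Since $\bar\Phi(t)e^{t^2/2}$ is decreasing, $\Pr[Z_M>R_\eta a]\le M\bar\Phi(a)e^{-a^2/(2\gamma_\eta)}\le2\Lambda\cdot\varepsilon/(8\Lambda)=\varepsilon/4$.
- The conditions on $\|\xi\|$ and on the inner products fail with probability at most $2e^{-\eta^2D/2}+ke^{-\eta^2c^2d/8}$.

The last quantity is at most $\varepsilon/2$ provided that
$$\eta^2\min(1,c^2)(d-k)\ge8\log(8k/\varepsilon).\tag{7}$$
Under (7), therefore, $kM$ experts achieve error $\varepsilon$. The standard lower bound on $\bar\Phi$ gives
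$$M\le1+\sqrt{2\pi}\,\Lambda\,(a+1/a)(8\Lambda/\varepsilon)^{\gamma_\eta}.\tag{8}$$

Take $\eta=\kappa/(4\Lambda)$. Then $\gamma_\eta=\gamma+O(1/\Lambda)$ and $a=\Theta(\sqrt\Lambda)$, with constants depending only on $c$ and $\alpha$. Thus $M=O(\Lambda^{\gamma+3/2}\varepsilon^{-\gamma})$, and (7) follows from the assumption on $d$. $\square$

**Proof of Corollary 1.** Apply (5) to the pairs $(i,i+1)$ with $\lceil k/2\rceil\le i<k$. There are at least $k/3$ such pairs, and each has $R^2-1\le3/i\le6/k$. Every cluster lies in at most two pairs. Hence the routing error is at least $\frac16(N+1)^{-6/k}$, which gives the lower bound.

The construction above does not need $k$ to be even. Use it with $\alpha=ck$, $\varepsilon=1/12$ and $\eta=\kappa/4$, where now $\kappa=1/(2k-1)$. Then $\log R_\eta\ge2(\kappa'-\eta)\ge\kappa$, so $\gamma_\eta\le k$. Condition (7) holds for $d\ge C(c)k^2\log k$, and (8) gives $M=2^{O(k)}$. $\square$

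## D Proof of Theorem 3

We first check that (1) has a unique solution. We have $1<v_*<R^2$ and $I(v_*)=I(v_*/R^2)$. The right side of (1) is the tangent line to the convex function $I$ at $e^{2\bar\rho}\in(1,v_*]$. It is increasing in $v$, at most $I(v_*)$ at $v_*$, and positive at $R^2$. The left side decreases from $I(v_*)$ to $0$. So the solution is unique, satisfies $v<R^2$, and equals $v_*$ when $\rho\ge\rho_*$.

Call $\mathcal N(\mu,I_d)$ the *inner* cluster and $\mathcal N(R\mu,I_d)$ the *outer* cluster.

**Lower bound.** The points $\mu+G$ and $R\mu+RG$ are routed alike. Translating by $-R\mu$, we obtain a partition into $N$ convex cells. In this picture the inner cluster is $\mathcal N(0,R^2I_d)$ and the outer cluster is $Q=\mathcal N(0,I_d)$.

Consider the shell $A=\{x:vd\le\|x\|^2\le vd+1\}$, whose volume is $|A|=(2\pi ev)^{d/2}e^{o(d)}$. Suppose that cells labeled outer cover half of $A$. Then the error on the inner cluster is at least $e^{-dI(v/R^2)-o(d)}$, as required.

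Otherwise, write $s_K=|K\cap A|/|A|$. Cells with $s_K<1/(4N)$ cover at most a quarter of $A$. So the cells labeled inner with $s_K\ge1/(4N)$ cover at least a quarter. Summing the following claim over them bounds the error on the outer cluster from below and finishes the proof.

**Claim 2.** *Uniformly over convex $K$ with $s_K\ge1/(4N)$, we have $Q(K)\ge s_Ke^{-dE(\rho)-o(d)}$.*

*Proof.* Let $X$ be uniform on $K\cap A$, and let $h=\mathbb EX\in K$. Gaussians maximize entropy for a given total variance, so
$$\log|K\cap A|\le\frac d2\log\frac{2\pi e\,\mathbb E\|X-h\|^2}{d}.$$
It follows that $\mathbb E\|X-h\|^2/d\ge ve^{-2\rho}-o(1)$, and hence $\|h\|^2/d\le v(1-e^{-2\rho})+o(1)$.

For $t\in(0,1]$, the set $h+t((K\cap A)-h)$ lies in $K$. Integrating the Gaussian density over this set and applying Jensen's inequality,
$$Q(K)\ge t^ds_K|A|(2\pi)^{-d/2}\exp\Big(-\tfrac12\big(t^2\,\mathbb E\|X\|^2+(1-t^2)\|h\|^2\big)\Big).$$
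Therefore
$$\frac1d\log\frac{Q(K)}{s_K}\ge\frac12\Big(\log(t^2v)+1-v(1-e^{-2\rho})-t^2ve^{-2\rho}\Big)-o(1).$$
If $\rho\le\rho_*$, take $t^2=e^{2\rho}/v\le1$. The main term becomes $\rho-v(1-e^{-2\rho})/2=-E(\rho)$. If $\rho>\rho_*$, take $t=1$. The main term becomes $-I(v_*)=-E(\rho)$. $\square$

**Upper bound.** Let $b=\sqrt{1-e^{-2\bar\rho}}$ and fix a small $\delta>0$. Take $M=\min(N-1,\lceil e^{\bar\rho d}\rceil)$ rows $\theta_l$, independent and uniform on the unit sphere of $\mu^\perp$, and label them inner. Add one row, labeled outer:
$$w_0=\frac{\sigma\mu}{R\|\mu\|^2},\qquad\sigma=(1-3\delta)\,b\sqrt{vd}.$$
Except with probability $e^{-\omega(d)}$, its score is within a factor $1\pm\delta$ of $\sigma$ on the outer cluster and of $\sigma/R$ on the inner cluster. Assume this holds.

On the outer cluster, a union bound gives error at most
$$Me^{-(1-\delta)^2\sigma^2/2}=e^{-(E(\rho)-O(\delta)-o(1))d}.$$

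On the inner cluster, let $\xi$ be the projection of the input on $\mu^\perp$. The chi-square Chernoff bound gives $\Pr[\|\xi\|^2<vd/R^2]\le e^{-dI(v/R^2)+o(d)}$. Outside this event, an error requires every $\theta_l$ to have cosine at most $(1-2\delta)b$ with $\xi$.

For fixed $t\in(0,1)$, a uniform unit vector has cosine above $t$ with a given direction with probability $(1-t^2)^{d/2+o(d)}$. For $t=(1-2\delta)b$, this is at least $e^{\Omega(d)}/M$. So all $M$ rows fail with probability at most $\exp(-e^{\Omega(d)})$.

Averaging over the rows and letting $\delta\to0$ completes the proof. $\square$

## E Proof of Theorem 4

The loss is continuous and coercive, so minimizers exist. Comparison with $(0,0)$ gives $\|W_r\|_F^2\le1/\lambda_1$ and $\|u_r\|^2\le1/\lambda_2$. On this bounded set, replacing $y$ by the indicator of the outer cluster changes $L$ by $o(1)$ as $r\to\infty$. We make that replacement.

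Define
$$t_0=\frac1{1+2\lambda_2},\qquad L_0=\min_t\Big\{\tfrac12(1-t)^2+\lambda_2t^2\Big\},\qquad\nu=\frac{R-1}{R+1}.$$
The minimum is attained at $t_0$. Since $2\nu<R^2-1$, we may fix $\omega$ strictly between these two numbers.

**Step 1: a router that uses noise.** Choose $\delta>0$ with $(1-\delta)R^2-1>\omega$, and let $a=\sqrt{2(1-\delta)\log N}$. Give one expert the output $t_0$ and the row $\beta ae_1/r$. Give the others the output $0$ and the rows $\beta e_2,\dots,\beta e_N$.

Let $r\to\infty$ and then $\beta\to\infty$. The gate of the first expert tends to $\mathbb 1\{Z_{N-1}<a\}$ on the inner cluster and to $\mathbb 1\{Z_{N-1}<Ra\}$ on the outer cluster. Moreover,
$$\Pr[Z_{N-1}<a]+\Pr[Z_{N-1}>Ra]\le e^{-N^{\delta-o(1)}}+N^{1-(1-\delta)R^2}=o(N^{-\omega}).$$
So for large $N$ there is a finite $\beta$, independent of $\lambda_1$, with
$$\limsup_{r\to\infty}\ \min L\le L_0+N^{-\omega}+\lambda_1\beta^2N .\tag{9}$$

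**Step 2: noiseless logits do worse.** For $b,u\in\mathbb R^N$, let $p=\mathrm{softmax}(b)$ and $q=\mathrm{softmax}(Rb)$. We show that
$$F(b,u):=\tfrac12\langle p,u\rangle^2+\tfrac12(1-\langle q,u\rangle)^2+\lambda_2\|u\|^2\ge L_0+c_0N^{-2\nu},\tag{10}$$
where $c_0>0$ depends only on $\lambda_2$.

Let $p_*$ and $q_*$ be the largest entries of $p$ and $q$, which occur at a common index $j_*$. If $p_*\le\frac12N^{-\nu}$, then $\sum_{j\ne j_*}p_j/p_*\ge N^\nu$. By convexity,
$$\frac{1-q_*}{q_*}=\sum_{j\ne j_*}\Big(\frac{p_j}{p_*}\Big)^R\ge N^{1-R+R\nu}=N^{-\nu}.$$
Thus in all cases $\max(p_*,1-q_*)\ge\frac12N^{-\nu}$.

Put $t=\langle q,u\rangle$, and define $\zeta\ge0$ by
$$\zeta^2=F-L_0=\tfrac12\langle p,u\rangle^2+(\tfrac12+\lambda_2)(t-t_0)^2+\lambda_2(\|u\|^2-t^2).$$
All three terms are nonnegative. We may assume that $\zeta$ is below a small constant, so that $t\ge t_0/2$.

Since $\|q\|^2\le q_*$, we have $\|u\|^2-t^2\ge t^2(1-q_*)$. Hence $1-q_*=O(\zeta^2)$.

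Next write $u=tq/\|q\|^2+u^\perp$ with $u^\perp\perp q$. Then $\|u^\perp\|^2\le\|u\|^2-t^2=O(\zeta^2)$, and
$$\sqrt2\,\zeta\ge\langle p,u\rangle\ge\frac{tp_*q_*}{\|q\|^2}-\|u^\perp\|\ge tp_*-O(\zeta).$$
Hence $p_*=O(\zeta)$. Together these bounds give $\zeta=\Omega(N^{-\nu})$, proving (10).

**Step 3: the router norm stays positive.** The logits on the two clusters are $b+WG$ and $Rb+WG$, where $b=rWe_1$. Softmax is 1-Lipschitz and $\mathbb E\|WG\|\le\|W\|_F$. By (10),
$$L(W_r,u_r)\ge L_0+c_0N^{-2\nu}-C\|W_r\|_F-o(1),$$
where $C$ depends only on $\lambda_2$. Take $N$ large and then $\lambda_0$ small, so that $N^{-\omega}$ and $\lambda_0\beta^2N$ are both at most $c_0N^{-2\nu}/3$. Comparing with (9) gives $\liminf_r\|W_r\|_F>0$.

**Step 4: the signal weights vanish.** Let $w=W_re_1$, and let $j_*$ index its largest entry. Replace this column by
$$\tilde w_j=\max(w_j-w_{j_*},-r^{-1/2}).$$
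Subtracting $w_{j_*}$ does not change the softmax, so only the clipping matters.

The other columns of $W_r$ are bounded. Hence with probability $1-o(1)$ we have $x_1\ge r/2$, and those columns contribute at most $\sqrt r/8$ in absolute value to each logit. On this event, every clipped expert has logit at least $\sqrt r/4$ below that of $j_*$, both before and after clipping. So the squared loss changes by $o(1)$.

Since $\|\tilde w\|^2\le N/r$, minimality gives $\lambda_1\|w\|^2\le\lambda_1N/r+o(1)$. Thus $\|W_re_1\|\to0$, which together with Step 3 proves the theorem. $\square$
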